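# Tight Worst-Case Bounds for Best-First Normalized Tree Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

*Normalized tree partitioning divides a weighted tree into $k$ clusters by $k-1$ exact two-way normalized cuts, always taking the cheapest one available. We ask how far the result can be from the optimal $k$-way normalized cut of the tree. If node volumes stay fixed during the recursion, the worst-case ratio is exactly the maximum of $\ell_1+\ell_1\ell_2+\dots+\ell_1\cdots\ell_h$ over sequences of positive integers with sum $k-1$. This is $1,2,4,6,10,15,22,\dots$ for $k=2,3,\dots$, and it grows as $\Theta(3^{k/3})$. If volumes are recomputed in each subtree, the worst-case ratio is at least this number and exceeds it by at most $8k^3$. On general graphs, with exact cuts and fixed volumes, the worst-case ratio lies between $2^{k-2}$ and $2^{k-1}-1$. Choosing each tree edge by its true effect on the $k$-way criterion does not help: that rule has worst-case ratio at least $2^{k-3}$.*

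## 1. Introduction

Recursive bipartitioning is a standard way to turn a two-way criterion into a $k$-way clustering method. It has been used with normalized cuts (Ncuts) since their introduction [11]. On a general graph each two-way problem is itself hard, so the error of the recursion is mixed with the error of a relaxation. Normalized Tree Partitioning (NTP) [13, 14] separates the two. It works on a tree, where every bipartition can be computed exactly, and reaches $k$ clusters by a best-first recursion. In this paper, we determine how much this recursion can lose.

Earlier work falls into three categories. The first analyzes recursion for the total weight of the cut edges. Repeatedly taking the cheapest split has ratio $2-2/k$ for the minimum $k$-cut [10, 15], whereas recursive bisection into equal halves can be far from optimal [12].

The second analyzes recursive sparsest cuts under other measures of quality, such as a bicriteria measure [7] or the cost of a whole hierarchy [3, 5]. These results do not bound the $k$-way Ncuts value.

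The third studies the $k$-way criterion on trees. With node and edge weights and $k$ in the input, the problem is NP-hard and has an $O(k)$-approximation [4]. The variant that may leave nodes unassigned can be solved by dynamic programming when node weights are polynomially bounded [1]. A recent solver uses a greedy rule on a tree as a heuristic [6]. To our knowledge, the approximation ratio of best-first bipartitioning for $k$-way Ncuts has not been determined, on trees or on graphs.

### 1.1. Our approach

The recursion prices a split without counting the edges it has already removed. A small cluster can therefore inherit a heavy boundary. A similar effect costs a factor $\Omega(k)$ in an example for min-max partitioning [2, Appendix B]. Here the effect compounds from one scale of volume to the next, and it is limited only by the optimality of the earlier splits. We measure it in two steps:

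1. Run the recursion backwards, and keep for each final cluster a certificate that bounds the weight of the next edge attached to it.
2. Show that all certificates are dominated by mixtures of two linear operations, whose extreme outcomes are indexed by sequences of integers.

Our contributions are the following:

1. The exact worst-case ratio on trees for every $k$ with fixed volumes, and the same ratio up to an additive $8k^3$ with recomputed volumes.
2. The worst-case ratio on general graphs within a factor of two, for exact splits and fixed volumes.
3. An exponential lower bound, with a larger base than for NTP, for the greedy rule used in [6].

Sec. 2 defines the algorithm and bounds a single split. Sec. 3 treats trees. Sec. 4 treats general graphs and compares related methods. Sec. 5 gives a numerical example, and Sec. 6 concludes.

## 2. Best-first recursive bipartitioning

### 2.1. Background

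Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with positive edge weights $w$ and positive node masses $\mu$. Write $cut(P,Q)$ for the total weight between $P$ and $Q$, and $\partial(S)=cut(S,\mathcal V\setminus S)$. For $2\le k\le|\mathcal V|$, the criterion is

$$Ncuts(S_1,\dots,S_k)=\sum_{i=1}^k\frac{\partial(S_i)}{\mu(S_i)}.$$

Its minimum over all partitions into $k$ nonempty sets is $OPT$. For the usual normalized cut, $\mu(v)$ is the weighted degree of $v$, and $\mu(S)$ is called the volume of $S$. The *local value* of a bipartition $(P,Q)$ of a cluster $R$ is

$$cut(P,Q)\Big(\frac1{\mu(P)}+\frac1{\mu(Q)}\Big)=\mu(R)\,\frac{cut(P,Q)}{\mu(P)\mu(Q)}. \tag{1}$$

**Algorithm 1** Best-first recursive bipartitioning [13]

1. Start with the single cluster $\mathcal V$.
2. Among all bipartitions of all current clusters, carry out one of smallest local value.
3. Repeat step 2 until there are $k$ clusters.

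We call the final clusters *parts*. There are two ways to evaluate Eqn. (1).

* With *fixed volumes*, the same $\mu$ is used throughout. Our upper bounds for this version allow arbitrary positive masses.
* With *recomputed volumes*, Eqn. (1) uses the degrees in the subgraph induced by $R$. This is what results from applying the bipartitioning routine of [13] to each subtree on its own. The output and $OPT$ are still measured with the degrees of the input.

The *worst-case ratio* is the supremum of the output's Ncuts value divided by $OPT$.

On a tree, an optimal bipartition removes a single edge [13] (see also [8]). This holds for arbitrary masses. Let $P_e,Q_e$ be the two sides of an edge $e$, and put $\sigma=\min_e w(e)/(\mu(P_e)\mu(Q_e))$. If $(P,Q)$ cuts the edge set $F$, then

$$cut(P,Q)\ge\sigma\sum_{e\in F}\mu(P_e)\mu(Q_e)\ge\sigma\mu(P)\mu(Q),$$

because the sum counts a pair of nodes once for every edge of $F$ on the path between them. The last inequality is strict if $|F|\ge2$. On a tree we therefore speak of the local value of an edge.

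### 2.2. The value of a single split

**Lemma 1.** *Let $R_1,\dots,R_j$ partition $\mathcal V$, with $j<k$. Suppose every bipartition of every $R_i$ has local value at least $N\ge0$. Then every $k$-way partition satisfies $\sum_l\partial(S_l)/\mu(S_l)\ge(k-j)N$.*

*Proof.* Put $m_{li}=\mu(S_l\cap R_i)$. By Eqn. (1),

$$\partial(S_l)\ge\sum_i cut(S_l\cap R_i,R_i\setminus S_l)\ge N\sum_i m_{li}\Big(1-\frac{m_{li}}{\mu(R_i)}\Big).$$

Divide by $\mu(S_l)$ and sum over $l$. Since $m_{li}\le\mu(S_l)$, the result is at least $N\big(k-\sum_{l,i}m_{li}/\mu(R_i)\big)=N(k-j)$. □

The proof also allows clusters of mass zero, which are omitted from the sums, provided every $\mu(S_l)$ is positive.

Let $N_t$ be the local value of the $t$-th split *counted from the last*. That split is made when there are $k-t$ clusters. With fixed volumes, Lemma 1 gives

$$N_t\le OPT/t. \tag{2}$$

## 3. The worst-case ratio on trees

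A *composition* of $n$ is a sequence $(\ell_1,\dots,\ell_h)$ of positive integers with sum $n$. Define

$$g(n)=\max\ (\ell_1+\ell_1\ell_2+\dots+\ell_1\ell_2\cdots\ell_h),$$

where the maximum is over all compositions of $n$. Equivalently, $g(0)=0$ and $g(n)=\max_{1\le\ell\le n}\ell\,(1+g(n-\ell))$. The values for $n=1,\dots,10$ are

$$1,\ 2,\ 4,\ 6,\ 10,\ 15,\ 22,\ 33,\ 48,\ 69.$$

As in the classical problem of maximizing a product of integers with a given sum (see, e.g., [9]), the inequality $\ell\le3^{\ell/3}$ governs the growth:

$$3^{\lfloor n/3\rfloor}\le g(n)\le\sum_{i=1}^n3^{i/3}<4\cdot3^{n/3}.$$

**Theorem 1.** *Let $k\ge2$, and consider Algorithm 1 on trees.*

*(a) With fixed volumes, the worst-case ratio is exactly $g(k-1)$. This holds both for arbitrary masses and for degrees.*

*(b) With recomputed volumes, the worst-case ratio lies between $g(k-1)$ and $g(k-1)+8k^3$.*

We prove the lower bounds in Sec. 3.1 and the upper bounds in Secs. 3.2 and 3.3.

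### 3.1. Constructing the worst case

We may design examples with arbitrary masses, since degrees can simulate them.

**Lemma 2.** *Take an instance on which every step of Algorithm 1 with fixed volumes has a unique best choice. Attach to each node $v$ a new leaf by an edge of weight $\Lambda\mu(v)/2$, and use degrees as masses. For large $\Lambda$, both versions make the same splits as before. The Ncuts value of any partition that keeps each new leaf with its neighbor is $(1+o(1))/\Lambda$ times its original value.*

*Proof.* In either version, $v$ and its new leaf together have volume $\Lambda\mu(v)+O(1)$. Local values and Ncuts values that keep these pairs intact are therefore multiplied by $(1+o(1))/\Lambda$. A bipartition that separates a pair has cut $\Omega(\Lambda)$ and volumes $O(\Lambda)$. Its local value is bounded away from zero, so it is never chosen. □

*Proof of the lower bounds in Theorem 1.* Let $m=k-1$, and take a composition $(\ell_1,\dots,\ell_h)$ attaining $g(m)$. Put $\pi_0=1$ and $\pi_i=\ell_1\cdots\ell_i$. Fix a small $\eta>0$ and let $H\to\infty$.

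Build a star whose center $O$ has mass 1. Level $i$ consists of $\ell_i$ leaves of mass $H^i$. Number the leaves $L_1,\dots,L_m$ by increasing level. If $L_t$ has level $i$, give the edge $e_t=OL_t$ the weight $(1-\eta)^t\pi_{i-1}$. Finally, attach a node $Z$ of mass 1 to $L_1$ by an edge of weight 1.

We claim that the algorithm removes $e_m,\dots,e_1$ in this order. Suppose $e_1,\dots,e_t$ remain, and $L_t$ has level $i$. The edge to $Z$ has local value greater than 1. An edge $e_j$ of level $l<i$ has local value $(1+o(1))(1-\eta)^j\pi_{l-1}H^{-l}$. There are three cases.

* At least two leaves of level $i$ remain. Their edges have local value $O(H^{-i})$, and for large $H$ the smallest belongs to $e_t$.
* Only one remains, and $i\ge2$. The other side of $e_t$ has mass $(1+o(1))\ell_{i-1}H^{i-1}$. So $e_t$ has local value $(1+o(1))(1-\eta)^t\pi_{i-2}H^{-(i-1)}$. For large $H$ this is below the value of every $e_j$ with $j<t$.
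* $t=1$. The cluster is the path $O,L_1,Z$. Its ends have equal masses, and $e_1$ is the lighter edge.

In each case $e_t$ is the unique best choice. The output thus contains the part $\{O\}$, which contributes at least $(1-\eta)^m\sum_i\ell_i\pi_{i-1}=(1-\eta)^mg(m)$. On the other hand, the partition

$$\{Z\},\ \{O,L_1\},\ \{L_2\},\ \dots,\ \{L_m\} \tag{3}$$

has value $1+O(1/H)$. Apply Lemma 2 and let $\eta\to0$. □

The resulting tree has only $2k+2$ nodes, and the better partition consists of connected subtrees.

### 3.2. Fixed volumes

Contract each output part to one node with the same mass. The removed edges form a tree on these nodes. Number them $e_1,e_2,\dots$ from the last removed to the first, and insert them in this order. The components that arise are the clusters of the algorithm. Define the *cost* of a cluster as

$$\sum_{AB}w(AB)\Big(\frac1{\mu(A)}+\frac1{\mu(B)}\Big),$$

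summed over its edges. The cost of the whole contracted tree is the Ncuts value of the output. By Eqn. (2), the upper bound in Theorem 1(a) is the case $\beta=OPT$ of the next statement.

**Proposition 1.** *Let a tree with positive masses and weights be assembled by inserting $e_1,\dots,e_m$. Let $R_t$ be the cluster formed by $e_t$, and let $N_t$ be the local value of $e_t$ in $R_t$. Suppose that no edge of $R_t$ has a smaller local value in $R_t$, that $N_1\le\beta$, and that $N_t\le\beta/2$ for $t\ge2$. Then the tree has cost at most $g(m)\beta$.*

Scale the weights so that $\beta=1$. Inequalities between vectors are coordinatewise.

**The comparison process.** To a composition we assign the triple

$$(C,X,Y)=\Big(\sum_{i=1}^h\ell_1\cdots\ell_i,\ \ \ell_1\cdots\ell_{h-1},\ \ \ell_1\cdots\ell_h\Big).$$

Let $K_n$ be the convex hull of the triples of all compositions of $n$. Its points satisfy $C\le g(n)$ and $1\le X\le Y$. A triple is *$n$-bounded* if it is at most some point of $K_n$. For $u,x,y>0$, define

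$$M_u(x,y)=\frac{\big(\max(x,uy),\ (1+u)y\big)}{1+\max(0,\,u-x/y)}.$$

The following properties are proved in the Appendix.

**Lemma 3.**

*(i) If $(x,y)\le(X,Y)$ and $X\le Y$, then $M_u(x,y)\le M_u(X,Y)$.*

*(ii) If $(C,X,Y)\in K_n$ and $(X',Y')=M_u(X,Y)$, then $(X',Y')\ge(1,1)$ and $(C+X',X',Y')$ is $(n+1)$-bounded.*

*(iii) If $(C_i,X_i,Y_i)$ is $n_i$-bounded and $n_i\ge2$ for $i=1,2$, then $(C_1+C_2,\max_iX_i,\max_iY_i)$ is $(n_1+n_2-1)$-bounded.*

**Certificates.** Let $c$ be the smaller of the masses of the two ends of $e_1$. Call a cluster *main* if it contains $e_1$. Put $c_P=c$ if $P$ is main, and $c_P=0$ otherwise.

Let $P$ be a cluster of mass $p$ with at least one edge, and let $A$ be a node of $P$ of mass $a$. The *far side* of an edge $f$ of $P$ is the component of $P-f$ not containing $A$. A *certificate* for $A$ in $P$ is a triple $(r,s,\kappa)$ with two properties:

* **(C1)** $a\le s\le p$, $\ \kappa\ge1$, and $\kappa(s+c_P)\ge s+a$. Moreover $\kappa=2$ if $P$ is not main.
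* **(C2)** Either $r=1/2$, or $P$ has a *witness* edge $f$ whose far side has mass $s_0\le s$ and for which $w(f)\le rs_0$.

The *state* of the certificate is

$$(x,y)=\frac{\kappa r}{a}\,(s+c_P,\ p).$$

The next lemma updates all states in a cluster by the same map. The shift $c_P$ and the factor $\kappa$ are chosen to make this possible for nodes of different masses.

**Lemma 4.** *Let $A$ have a certificate in $P$ with state $(x,y)$. Let $e_t$, of weight $w$, join $P$ to a cluster $Q$ of mass $q$. Put $u=(q+c_P)/p$ and $(\bar x,\bar y)=M_u(x,y)$. Then $A$ has a certificate in $P\cup Q$ with state at most $(\bar x,\bar y)$. If $A$ is an end of $e_t$, then also $w(1/a+1/q)\le\bar x$.*

*Proof.* Put $\bar s=\max(s,q)$ and $\lambda=p/(p+\bar s-s)$. Since $u-x/y=(q-s)/p$, we have

$$(\bar x,\bar y)=\frac{\kappa\lambda r}{a}\,(\bar s+c_P,\ p+q+c_P). \tag{4}$$

We first find $r',s'$ that satisfy (C2) in $P\cup Q$ and

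$$\bar s\le s'\le p+q,\qquad r'\le\lambda r,\qquad r's'\le\lambda r\bar s. \tag{5}$$

*Case 1: there is no witness, or $e_t$ is attached outside the far side of the witness $f$.* We claim that

$$\frac wq\le\frac{rp}{p+q-s_0}. \tag{6}$$

With a witness, this follows from the optimality of $e_t$, which gives $w/(pq)\le w(f)/(s_0(p+q-s_0))$. Without a witness, $r=1/2$ and we set $s_0=0$. Then Eqn. (6) says $N_t\le1/2$, which holds because $P$ has an edge and so $t\ge2$.

If $q\le s$, then $\lambda=1$ and we keep $(r,s)$. If $q>s$, take $e_t$ as the witness, with $(r',s')=(\lambda r,q)$. This is valid by Eqn. (6) and $s_0\le s$. Both choices satisfy Eqn. (5).

*Case 2: $e_t$ is attached to the far side of $f$.* That side now has mass $s_0+q$. Keep the witness and put

$$r'=\frac{rs_0}{s_0+q},\qquad s'=\max(s,s_0+q).$$

Then $r'\le rp/(p+q)\le\lambda r$, and $r's'=\max(r's,rs_0)\le rs$. Also $s\le\lambda\bar s$, because this is equivalent to $(p-s)(\bar s-s)\ge0$. So Eqn. (5) holds.

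In both cases, Eqns. (4) and (5) give

$$\frac{\kappa r'}{a}(s'+c_P,\ p+q)\le(\bar x,\bar y). \tag{7}$$

If $c_{P\cup Q}=c_P$, keep $\kappa$. Property (C1) persists because $\kappa\ge1$ and $s'\ge s$, and Eqn. (7) bounds the new state.

Otherwise $Q$ is main, $c_P=0$, $\kappa=2$, and $s'\ge q\ge c$. Take $\kappa'=2s'/(s'+c)$, which lies in $[1,2]$. Then $\kappa'(s'+c)=2s'\ge s'+a$, so (C1) holds. The new state has the same first coordinate as the left side of Eqn. (7), and no larger a second coordinate.

Finally, if $A$ is an end of $e_t$, we are in Case 1. Since $a\le p-s_0$, the fraction $(q+a)/(p+q-s_0)$ is nondecreasing in $q$. Hence

$$w\Big(\frac1a+\frac1q\Big)\le\frac{rp}{a}\cdot\frac{q+a}{p+q-s_0}\le\frac{rp}{a}\cdot\frac{\bar s+a}{p+\bar s-s}=\frac{\lambda r(\bar s+a)}{a}\le\bar x.$$

The last step uses $\bar s+a\le\kappa(\bar s+c_P)$, which follows from (C1). □

*Proof of Proposition 1.* We show by induction that for every cluster with $n\ge1$ edges there is a point $(C,X,Y)\in K_n$ such that the cost is at most $C$ and every node has a certificate with state at most $(X,Y)$. It suffices to exhibit an $n$-bounded triple with these properties.

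First, every node has a certificate with state at most $(1,1)$ when it receives its first edge.

* Suppose this edge is $e_1$, with ends of masses $c\le b$. The end of mass $c$ takes $(r,s,\kappa)=(w(e_1)/b,\,b,\,1)$ with witness $e_1$. Its state is $(N_1,N_1)$. The other end takes $(1/2,\,b,\,2b/(b+c))$, with state $(1,1)$.
* Suppose the edge is $e_t$ with $t\ge2$, and it joins a node of mass $b$ to a cluster $P$ of mass $p$, possibly a single node. Take the witness $e_t$, with $r=w(e_t)/p$, $s=\max(p,b)$ and $\kappa=2s/(s+c_P)$. Since $c_P\le p\le s$, this is a certificate. From $N_t\le1/2$ we get $r\le b/(2(p+b))$. So the state is at most $(s/(p+b),\ \kappa/2)\le(1,1)$.

A cluster with one edge has cost at most 1, so $(1,1,1)\in K_1$ serves for it.

Next, let $e_t$ join a cluster $P$ with $n\ge1$ edges to a single node. Let $(C,X,Y)\in K_n$ be the point for $P$. The number $u$ in Lemma 4 is the same for all nodes of $P$. Put $(X',Y')=M_u(X,Y)$. By Lemmas 4 and 3(i), the cost increases by at most $X'$, and all old nodes get states at most $(X',Y')$. By Lemma 3(ii), so does the new node, and $(C+X',X',Y')$ is $(n+1)$-bounded.

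Last, let $e_t=A_1A_2$ join clusters with $n_1,n_2\ge1$ edges. Apply the same update to each cluster, with its own $u$. This gives $(n_i+1)$-bounded triples $(C_i+X_i',X_i',Y_i')$, and Lemma 4 gives $w(e_t)/\mu(A_i)\le X_i'$. The new cost is at most $C_1+X_1'+C_2+X_2'$, and all states are at most $(\max_iX_i',\max_iY_i')$. By Lemma 3(iii), the resulting triple is $(n_1+n_2+1)$-bounded.

For the whole tree we obtain cost at most $C\le g(m)$. □

### 3.3. Recomputed volumes

A large ratio requires a very small optimum. We show that the removed edges then carry too little volume to matter.

*Proof of the upper bound in Theorem 1(b).* Write $\varepsilon=OPT$ and $g=g(k-1)$. With degrees as masses, every $k$-way partition has value at most $k$, so the ratio is at most $k/\varepsilon$. We may therefore assume

$$\varepsilon\le\min\big(k/g,\ 1/(8k^2)\big).$$

Put $\delta=4k\varepsilon$, so that $k\delta\le1/2$. Let $\mathrm{vol}_R$ denote volume in the subtree induced by $R$.

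*The splits are cheap.* We show, by induction in the order of execution, that

$$N_t\le\frac{\varepsilon}{t(1-\delta)}\le2\varepsilon. \tag{8}$$

Let $S$ be a set of an optimal partition, so $\partial(S)\le\varepsilon\mu(S)$. We claim that every previously removed edge $e$ with an end in $S$ has $w(e)\le2\varepsilon\mu(S)$. This is clear if only one end lies in $S$.

Suppose both ends lie in $S$. Let $e$ have split $R$ into $P$ and $Q$, with volumes $p\ge q$ in $R$. If $\mu(S)>p/2$, Eqn. (8) for that split gives $w(e)\le\varepsilon p\le2\varepsilon\mu(S)$. Otherwise consider the bipartition $(P\setminus S,\ Q\cup(P\cap S))$. It cuts only boundary edges of $S$, and its sides have volumes at least $p/2$ and $q$. The optimality of $e$ gives

$$w(e)\Big(\frac1p+\frac1q\Big)\le\partial(S)\Big(\frac2p+\frac1q\Big),$$

so $w(e)\le2\partial(S)$. This proves the claim.

Fewer than $k$ edges have been removed. Hence $S$ has volume at least $(1-\delta)\mu(S)$ in the current forest. Lemma 1, with the degrees of this forest as masses, gives Eqn. (8) for the current split.

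*One set of masses approximates all relevant volumes.* Let $\mu_0$ be volume in the final forest. Take a cluster $R$ that is split, an edge $f$ of $R$ that is eventually removed, and a side $S$ of $R-f$. The difference $\mathrm{vol}_R(S)-\mu_0(S)$ comes from $f$ and the removed edges inside $S$.

For each such edge $e$, one of the two clusters created by its removal lies in $S$. For $e\ne f$, it is the cluster on the side away from $f$. So Eqn. (8) gives $w(e)\le2\varepsilon\,\mathrm{vol}_R(S)$, and therefore

$$(1-\delta)\,\mathrm{vol}_R(S)\le\mu_0(S)\le\mathrm{vol}_R(S).$$

In particular, every part has positive $\mu_0$-mass. Replacing $\mathrm{vol}_R$ by $\mu_0$ multiplies the local value of $f$ by a factor in $[1,(1-\delta)^{-1}]$.

*Reduction to Proposition 1.* Contract the parts, give them the masses $\mu_0$, and multiply the weight of $e_t$ by $(1-\delta)^t$. All other edges of the contracted cluster $R_t$ have smaller indices, so $e_t$ is exactly optimal in $R_t$. By Eqn. (8), Proposition 1 applies with $\beta=\varepsilon/(1-\delta)$. Undo the change of weights and use $\mu_0\le\mu$. The ratio is then at most

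$$g(1-\delta)^{-k}\le g(1+2k\delta)=g+8k^2\varepsilon g\le g+8k^3.\qquad\square$$

## 4. Analysis and comparison

### 4.1. General graphs

On a general graph, Algorithm 1 is a best-first form of recursive Ncuts [11] with an exact two-way solver. Cycles raise the base of the exponential from $3^{1/3}\approx1.44$ to 2.

**Theorem 2.** *On general graphs with fixed volumes, the worst-case ratio of Algorithm 1 lies between $2^{k-2}$ and $2^{k-1}-1$. The lower bound holds on outerplanar graphs with degrees as masses, and also with recomputed volumes.*

*Proof.* For a cluster $R$ containing $k_R$ parts, put $\Phi(R)=\sum_A cut(A,R\setminus A)/\mu(A)$, summed over those parts. Let $R$ be split into $P$ and $Q$, of masses $p$ and $q$. Put $\sigma=cut(P,Q)/(pq)$, so the local value is $N=\sigma(p+q)$.

Moving a part $A\subseteq P$ of mass $a$ to $Q$ cannot improve the split. Hence

$$cut(P,Q)-cut(A,Q)+cut(A,P\setminus A)\ge\sigma(p-a)(q+a),$$

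which also holds when $A=P$. Rearranging gives

$$cut(A,Q)\le cut(A,P\setminus A)+\sigma a(q+a-p). \tag{9}$$

Divide by $a$, sum over the parts of $P$, and add the symmetric bound for $Q$:

$$\Phi(R)\le2\Phi(P)+2\Phi(Q)+\sigma\big[(k_P-k_Q)(q-p)+p+q\big].$$

The last term is at most $(|k_P-k_Q|+1)N\le(k_R-1)N$. At least $k_R-1$ splits remain, including this one, so Eqn. (2) bounds it by $OPT$. Since $(2^{k_P}-2)(2^{k_Q}-2)\ge0$, induction yields $\Phi(R)\le(2^{k_R-1}-1)\,OPT$. Take $R=\mathcal V$.

For the lower bound, let $m=k-1$. Take a path $L_1,\dots,L_m$ with masses $\mu(L_t)=H^t$ and all edge weights $2^m$. Join a node $O$ of mass 1 to each $L_t$, with weights $w_1=1-\eta$ and $w_t=(1-\eta)^t2^{t-2}$ for $t\ge2$. Attach $Z$ to $L_1$ as in Sec. 3.1.

Consider the cluster $\{O,Z,L_1,\dots,L_t\}$ with $t\ge2$. A bipartition that separates $L_t$ from $L_{t-1}$ has local value $(1+o(1))H^{1-t}$ times its cut weight. Every other bipartition has local value $\Omega(H^{2-t})$. Since $w_t<2^m$ and $w_t<w_1+\dots+w_{t-1}$, the unique best choice cuts off $L_t$ alone.

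The last split cuts off $O$, which contributes at least $(1-\eta)^m2^{m-1}$. The partition in Eqn. (3) has value $1+O(1/H)$. Apply Lemma 2, which preserves outerplanarity, and let $\eta\to0$. □

Eqn. (9) also shows that an exponential loss requires a part with many neighbors.

**Corollary 1.** *With fixed volumes, on any graph, suppose every output part is adjacent to at most $d$ other parts. Then the output has value at most $2(2^d-1)(1+\ln k)\,OPT$.*

*Proof.* Let the part $A$ be created by the $t$-th split from the last. Follow the clusters $P$ containing $A$, from $A$ up to $\mathcal V$. The quantity $z=cut(A,P\setminus A)/\mu(A)$ starts at zero and changes at most $d$ times. By Eqns. (9) and (2), each change takes it to at most $2z+OPT/t$. So $A$ contributes at most $(2^d-1)\,OPT/t$. Each split creates at most two parts, and we sum over $t$. □

### 4.2. Comparison

Tab. 1 collects the bounds. We discuss the two closest methods below.

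| Method | Input | Criterion | Worst-case ratio |
|---|---|---|---|
| Algorithm 1, fixed volumes | Trees | Ncuts | $g(k-1)=\Theta(3^{k/3})$ |
| Algorithm 1, recomputed volumes | Trees | Ncuts | $g(k-1)$ to $g(k-1)+8k^3$ |
| Algorithm 1, fixed volumes | Graphs | Ncuts | $2^{k-2}$ to $2^{k-1}-1$ |
| Smallest-increase rule | Trees | Ncuts | at least $2^{k-3}$ |
| Cheapest split [10, 15] | Graphs | Cut weight | $2-2/k$ |

Table 1. Worst-case ratios, each measured against the optimum on the same input. The first four rows are proved in this paper.

**Vs. minimum $k$-cut.** For the unnormalized criterion, the final value is the sum of the values of the splits. For Ncuts with fixed volumes, Eqn. (2) bounds that sum by $(1+\ln k)\,OPT$. The exponential loss arises because edges removed early are later divided by much smaller volumes.

**Vs. the smallest-increase rule.** A natural remedy is to remove, at each step, the tree edge that least increases the Ncuts value of the whole partition. This is the greedy rule that [6] applies to its tree sparsifiers. On arbitrary trees, its worst case grows even faster than that of Algorithm 1.

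**Theorem 3.** *For $k\ge3$, the smallest-increase rule has worst-case ratio at least $2^{k-3}$ on weighted trees with degrees as masses.*

*Proof.* Let $n=k-2$. Take a path $O,Z,B$ with masses $\eta,1,H^{n+1}$ and unit edge weights. Attach leaves $L_1,\dots,L_n$ to $O$, where $L_i$ has mass $H^{n+1-i}$ and edge weight $w_i=(1-\eta)2^{i-1}$. Let $H\to\infty$. The cluster containing $B$ always contributes $O(H^{-n-1})$.

Suppose $L_1,\dots,L_{i-1}$ have been cut off, with $i\le n$. Up to a factor $1+o(1)$, cutting off $L_j$ increases the value by $w_j/\mu(L_j)$, which is smallest for $j=i$. Removing $OZ$ or $ZB$ increases it by

$$\frac{1+w_1+\dots+w_{i-1}}{\mu(L_i)}=\frac{w_i+\eta}{\mu(L_i)},$$

again up to a factor $1+o(1)$. So the rule cuts off $L_1,\dots,L_n$ in order.

The last step removes $OZ$ or $ZB$. The part containing $O$ then has boundary at least $(1-\eta)2^n$ and mass at most $1+\eta$. However, the partition $\{B\},\{Z\},\{O,L_1\},\{L_2\},\dots,\{L_n\}$ has value $2+O(1/H)$. The construction of Lemma 2 applies here too, since removing a new edge creates a part that contributes 1. Let $\eta\to0$. □

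## 5. Toy example

We illustrate Sec. 3.1 for $k=4$ and the composition $(2,1)$. Give $O,Z,L_1,L_2,L_3$ the fixed masses $1,1,100,100,10^4$. Give $OL_1,OL_2,OL_3,L_1Z$ the weights $0.99,0.98,1.9,1$. Tab. 2 lists the local values at each step.

| Step | $OL_3$ | $OL_2$ | $OL_1$ | $L_1Z$ |
|---|---|---|---|---|
| 1 | **0.00960** | 0.00990 | 0.00990 | 1.00010 |
| 2 | | **0.01941** | 0.01960 | 1.00498 |
| 3 | | | **0.99980** | 1.00990 |

Table 2. Local values of the remaining edges. The chosen edge is in bold.

The output has Ncuts value about 3.890. Removing $L_1Z$ in the last step would give about 1.048. The ratio thus exceeds 3.7, against the limit $g(3)=4$.

## 6. Conclusion

We determined what best-first recursion can lose when every two-way normalized cut is exact. On trees with fixed volumes, the worst-case ratio is $g(k-1)=\Theta(3^{k/3})$, and recomputing volumes raises it by at most $8k^3$. On general graphs with fixed volumes it is $\Theta(2^k)$. With fixed volumes, the loss is at most logarithmic in $k$ when each output part has a bounded number of neighbors. These bounds concern the partitioning step and do not include the error of fitting a tree to a data graph. The exact constant for general graphs remains open.

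## Appendix

*Proof of Lemma 3.* **(i)** The map $M_u$ is continuous, and

$$M_u(x,y)=\begin{cases}\big(x,\ (1+u)y\big) & x\ge uy,\\[4pt] \dfrac{y^2}{(1+u)y-x}\,(u,\ 1+u) & x\le uy.\end{cases}$$

It is nondecreasing in $x$, so we may assume $x=X$.

On the range $y\ge X$, the map $M_u(X,y)$ is nondecreasing in $y$. This is clear on the first branch. On the second, the derivative has the sign of $(y-X)+(uy-X)\ge0$.

It remains to show $M_u(X,y)\le M_u(X,X)$ for $y<X$. If $u\le1$, both points lie on the first branch and this is clear. If $u>1$, then $M_u(X,X)=(X/u)(u,1+u)$. On the first branch the claim follows from $y\le X/u$. On the second it is equivalent to $(uy-X)(y-X)\le0$, which holds.

**(ii)** Two moves turn a composition of $n$ into one of $n+1$: increasing the last entry by 1, and appending an entry 1. They act on triples by the linear maps

$$(C,X,Y)\mapsto(C+X,\ X,\ X+Y),\qquad(C,X,Y)\mapsto(C+Y,\ Y,\ Y). \tag{10}$$

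Both therefore map $K_n$ into $K_{n+1}$.

If $X\ge uY$, then $(X',Y')=(X,Y+uY)\le(X,X+Y)$, and the first move gives the required bound. Otherwise put $\lambda=1/(1+u-X/Y)\in(0,1)$. Direct substitution gives

$$(X',Y')=\lambda\,(X,X+Y)+(1-\lambda)\,(Y,Y).$$

So $(C+X',X',Y')$ is a convex combination of the two images in Eqn. (10). In both cases $(X',Y')\ge(X,Y)\ge(1,1)$.

**(iii)** By monotonicity, we may assume that the two triples lie in $K_{n_1}$ and $K_{n_2}$. By convexity of the maximum, we may further assume that they come from compositions.

Suppose $X_1\ge2$; the case $X_2\ge2$ is symmetric. The second triple is reached from $(1,1,1)$ by $n_2-1$ moves. Apply the same moves to the first triple, obtaining $(C,X,Y)\in K_{n_1+n_2-1}$. Moves never decrease the last two coordinates, so $(X,Y)\ge(X_1,Y_1)$. The maps in Eqn. (10) have nonnegative coefficients, and $(X_1,Y_1)\ge(2,2)$. Hence $(X,Y)\ge2(X_2,Y_2)$ and

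$$C\ge C_1+2(C_2-1)\ge C_1+C_2,$$

where we used $C_2\ge n_2\ge2$.

Otherwise $X_1=X_2=1$, so $C_i=n_i$ and $Y_i\le n_i$. Put $\ell=n_1+n_2-2$, which is at least $\max(n_1,n_2)$. The composition $(\ell,1)$ of $n_1+n_2-1$ has the triple $(2\ell,\ell,\ell)$. Since $2\ell\ge\ell+2=C_1+C_2$, this triple gives the required bound. □
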